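# Inertial factors of the Krasnosel'skiĭ-Mann iteration under bounded asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract** In this article, we ask how the admissible inertial factors of the Krasnosel'skiĭ-Mann iteration depend on the asymmetry of the underlying monotone operator. We consider the reflected resolvent of $F+\partial g$, where $g$ is closed proper convex, $F$ is continuously differentiable, and the derivative of $F$ has numerical range in a sector of half-angle $\phi<\pi/2$. Such operators satisfy a fractional form of cyclic monotonicity. It yields an explicit condition for weak convergence, which we complement with periodic orbits in the plane. For the coefficient $1/2$, this determines the critical constant inertial factor to within $0.23\%$ at every angle, and exactly at infinitely many angles. This factor always exceeds $1/3$. For affine $F$, we find the exact region of constant parameters. We also give a sufficient condition for the inertial Peaceman/Douglas-Rachford splitting of an affine operator and a sub-differential, with a restricted scaling factor.

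**Keywords** Krasnosel'skiĭ-Mann iteration · inertial factor · angle-bounded operator · cyclic monotonicity · Douglas-Rachford splitting

**Mathematics Subject Classification** 47H05 · 47J26 · 65K15

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, and let $T:\mathcal H\to\mathcal H$ be a non-expansive operator with a fixed point. Maingé's inertial version [13] of the Krasnosel'skiĭ-Mann iteration is

$$y_k=x_k+t_k(x_k-x_{k-1}),\qquad x_{k+1}=(1-\alpha_k)y_k+\alpha_kT(y_k),\qquad k=0,1,\dots, \tag{1}$$

with coefficients $\alpha_k\in(0,1)$ and inertial factors $t_k\in[0,1)$. Convergence conditions involving only these parameters were given in [6] and simplified by Dong [9]; see also [4, 7, 14]. For $\alpha_k\equiv1/2$, Dong's conditions keep the factors below $1/3$. The same bound appears for the inertial proximal point algorithm with a maximal monotone operator [2]. For a sub-differential, however, that algorithm accepts every constant factor below $1$ [1].

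The two test problems in [9] suggest looking between these cases. Both are affine variational inequalities. The first has a symmetric matrix. The second, a traffic model of Dafermos [8], has a matrix that is only slightly asymmetric. The experiments also include the factor $0.4$, which the bound $1/3$ does not cover. So we ask: *how much inertia does a given amount of asymmetry permit?*

We take $T$ to be the reflected resolvent of $F+\partial g$, with $F$ continuously differentiable. Asymmetry is measured by the half-angle $\phi\in(0,\pi/2)$ of a sector containing the numerical range of every $F'(x)$. Our theorems treat every coefficient $\alpha\in(0,1)$. For $\alpha=1/2$ and a constant factor $t$, they read as follows. Put $\nu=\phi/\pi$ and

$$h(\theta):=\frac{\cos(\phi-\nu\theta)}{\cos(\phi-(1+\nu)\theta)},\qquad t_-:=\min_{0\le\theta\le\pi}h(\theta),\qquad t_+:=\min_{N=3,4,\dots}h\Big(\frac{2\pi}N\Big), \tag{2}$$

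where $h:=+\infty$ when the denominator is not positive.

- The iteration converges weakly if $t<t_-$, and it can cycle in the plane if $t>t_+$. We have $1/3<t_-\le t_+\le1.0023\,t_-$, and $t_-=t_+$ at infinitely many angles.
- It converges weakly for all such problems with affine $F$ if and only if
$$27t^4-18t^2-1<8t\cos2\phi. \tag{3}$$
At every angle, (3) admits factors that fail for some nonlinear $F$.

The main tool is the inequality $\sum_k\langle(\Delta^\nu a)_k,(\Delta^{1-\nu}p)_k\rangle\ge0$ for points $(p_k,a_k)$ of the graph of $F+\partial g$, where $\Delta^\nu$ is a fractional difference. The limiting case $\nu=0$ is Rockafellar's cyclic monotonicity [17].

Several ideas come from earlier work. Angle-bounded linear operators are classical [3]. Azizian et al. [5] relate momentum to the shape of the Jacobian spectrum, with guarantees that are local for nonlinear operators; ours are global. We use the multiplier method of Zames and Falb [20], which was brought to optimization in [12]. Our nonlinear multiplier is akin to Kaplan's use of the Hilbert transform for linear parabolic equations [11]. Regular polygons serve as counter-examples for the heavy-ball method in [10]. The special functions in the Appendix are built from branched solutions of the kind studied by Sommerfeld [19] and by Sato, Miwa and Jimbo [18].

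Sect. 2 fixes notation, and Sect. 3 rewrites the iteration and recalls the known condition. Sect. 4 contains the main results. Sect. 5 treats the Peaceman/Douglas-Rachford splitting and the traffic problem, and Sect. 6 lists what remains open. Two lemmas are proved in the Appendix.

## 2 Preliminary Results

Throughout, $\phi\in(0,\pi/2)$ and $\nu:=\phi/\pi$. We identify $\mathbb R^2$ with $\mathbb C$, and write $J_A:=(I+A)^{-1}$.

**Definition 1** A bounded linear operator $M$ on $\mathcal H$ has *angle at most* $\phi$ if

$$|\langle Mu,v\rangle-\langle Mv,u\rangle|\le\tan\phi\,\big(\langle Mu,u\rangle+\langle Mv,v\rangle\big),\qquad\forall u,v\in\mathcal H.$$

Equivalently, the numerical range of its complexification lies in the sector $|\arg|\le\phi$. These operators are monotone and form a convex cone that is closed under adjoints. The cone contains all symmetric positive semi-definite operators and, on $\mathbb C$, multiplication by any $\zeta$ with $|\arg\zeta|\le\phi$.

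**Definition 2** The class $\mathcal A_\phi$ consists of the operators $A=F+\partial g$, where $g$ is closed proper convex, $F:\mathcal H\to\mathcal H$ is of class $C^1$, and every $F'(x)$ has angle at most $\phi$.

Such an $A$ is maximal monotone. The class is invariant under translations and positive multiples.

Unless stated otherwise, a sequence $a=(a_k)_{k\ge0}$ is identified with the formal series $\sum a_ks^k$. A power series acts on it by multiplication, and $\Delta^\rho$ denotes multiplication by $(1-s)^\rho$. We put

$$\langle a,p\rangle_n:=\sum_{k=0}^n\langle a_k,p_k\rangle,\qquad \|a\|_n^2:=\langle a,a\rangle_n.$$

The symbol $\oint$ is the mean over $s=e^{-i\theta}$, $0<\theta<2\pi$. On this circle, $\arg(1-s)=(\pi-\theta)/2$. Complex inner products are linear in the first argument. If $f$ is analytic near the closed unit disc and $\rho<1$, then $(1-s)^{-\rho}f$ is integrable on the circle, and its Fourier coefficients are its Taylor coefficients.

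If $H$ has real coefficients and is analytic near the closed unit disc, Parseval's identity gives

$$\langle Ma,Ha\rangle_n=\oint\operatorname{Re}\big(H\,\langle\hat a,M\hat a\rangle\big),\qquad \hat a:=\sum_{k\le n}a_ks^k. \tag{4}$$

The next fact goes back to [2, 13]. It is also the last step in the proof of [9, Theorem 4.1].

**Lemma 2.1** *Let $T$ be non-expansive with a fixed point, $\inf\alpha_k>0$ and $\sup t_k<1$. If a sequence generated by (1) satisfies $\sum\|x_{k+1}-x_k\|^2<+\infty$, then it converges weakly to a fixed point of $T$.*

## 3 Inertial Krasnosel'skiĭ-Mann iteration

For comparison, we recall the known condition for constant parameters [14, Theorem 6 and (18)].

**Proposition 1** *Let $T$ be non-expansive with a fixed point, $\alpha_k\equiv\alpha$ and $t_k\equiv t$. If $\alpha(1-t+2t^2)<(1-t)^2$, then (1) converges weakly to a fixed point of $T$.*

In this section and the next, $T=2J_{\lambda A}-I$. By scaling we take $\lambda=1$. With $p_k:=J_A(y_k)$ and $a_k:=y_k-p_k\in A(p_k)$, the iteration becomes

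$$x_{k+1}=y_k-2\alpha_ka_k,\qquad p_k=x_{k+1}+(2\alpha_k-1)a_k. \tag{5}$$

Fix $\alpha\in(0,1)$ and $t\in[0,1)$, and define

$$G(s):=\frac{2\alpha}{(1-s)(1-ts)}+1-2\alpha,\qquad \Phi(\theta):=\arg\big(-G(e^{-i\theta})\big),\quad0<\theta<\pi.$$

For these $\theta$, the product $(1-s)(1-ts)$ has argument in $(0,\pi)$, so $\Phi(\theta)\in(0,\pi)$. Also, $G(-1)>0$ if and only if $\alpha<(1+t)/(1+2t)$.

**Lemma 3.1** *Let $\mathcal H=\mathbb C$, $s=e^{-i\theta}\ne1$ and $a_k=e^{ik\theta}a_0\ne0$. If $a_k\in A(-G(s)a_k)$ for all integers $k$, then*

$$x_{k+1}:=-\frac{2\alpha a_k}{(1-s)(1-ts)}$$

*is a non-convergent orbit of (1) with $\alpha_k\equiv\alpha$ and $t_k\equiv t$.*

*Proof* We have $x_{k+1}-y_k=(1-s)(1-ts)x_{k+1}=-2\alpha a_k$. Hence $y_k-a_k=-G(s)a_k$, and by assumption this point is $J_A(y_k)$. So (5) holds. ∎

## 4 Convergence

We start with two lemmas, whose proofs are in the Appendix. The first is the fractional cyclic monotonicity inequality.

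**Lemma 4.1** *Let $A\in\mathcal A_\phi$ and $0\in A(0)$. If $a_k\in A(p_k)$ for $k\ge0$, then*

$$\langle\Delta^\nu a,\Delta^{1-\nu}p\rangle_n\ge0,\qquad n=0,1,\dots$$

The second says that a nonlinear operator can turn the vertices of a regular polygon through more than $\phi$.

**Lemma 4.2** *Let $N\ge3$ and $\omega=e^{2\pi i/N}$. Let $\zeta\ne0$ satisfy $0\le-\arg\zeta<\phi+(\pi-2\phi)/N$. Then there are a $C^1$ map $F\in\mathcal A_\phi$ on $\mathbb R^2$ and a point $q\ne0$ such that $F(0)=0$ and $F(\omega^kq)=\zeta\omega^kq$ for all $k$.*

Our first main result follows. It does not require monotone parameters.

**Theorem 4.1** *(i) Assume that $\alpha_k\to\alpha$, $t_k\to t$ and*

$$\alpha<\frac{1+t}{1+2t},\qquad\Phi(\theta)>\phi+(\pi-2\phi)\frac{\theta}{2\pi}\quad\text{for all }\theta\in(0,\pi). \tag{6}$$

*Let $A\in\mathcal A_\phi$ have a zero. Then, for all starting points, $\sum\|x_{k+1}-x_k\|^2<+\infty$ and $\{x_k\}$ converges weakly to a zero of $A$.*

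*(ii) Assume that $\Phi(2\pi/N)<\phi+(\pi-2\phi)/N$ for some integer $N\ge3$. Then, for some $A\in\mathcal A_\phi$ on $\mathbb R^2$ with a zero, the iteration with $\alpha_k\equiv\alpha$ and $t_k\equiv t$ has an orbit of least period $N$.*

*Proof* (i) Translate a zero of $A$ to the origin. Put

$$L(s):=(1-s)G(s),\qquad S(\theta):=\operatorname{Re}\big(e^{-i\nu(\pi-\theta)}L(e^{-i\theta})\big).$$

The function $L$ is analytic near the closed unit disc. We have $S(2\pi-\theta)=S(\theta)$, $S(0)=2\alpha\cos\phi/(1-t)$, $S(\pi)=2G(-1)$ and

$$S(\theta)=|L(e^{-i\theta})|\,\sin\Big(\Phi(\theta)-\phi-(\pi-2\phi)\frac\theta{2\pi}\Big),\qquad0<\theta<\pi. \tag{7}$$

So (6) gives $\eta:=\min_{[0,2\pi]}S>0$.

Suppose that $\|a\|_n\to+\infty$, and put $w_k:=x_{k+1}-x_k$. By (5), $w_k=t_kw_{k-1}-2\alpha_ka_k$. Since $\sup t_k<1$, this gives $\|w\|_n=O(\|a\|_n)$. It also gives $(1-ts)w=-2\alpha a+e'$, where $e'_0$ is a fixed vector and

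$$e'_k=(t_k-t)w_{k-1}-e''_k\quad(k\ge1),\qquad e''_k:=2(\alpha_k-\alpha)a_k.$$

The second relation in (5) yields $\Delta p=x_0+w+(2\alpha-1)\Delta a+\Delta e''$, where $x_0$ is a constant power series. Consequently

$$\Delta p=e-La,\qquad e:=x_0+(1-ts)^{-1}e'+\Delta e'',\qquad\|e\|_n=o(\|a\|_n). \tag{8}$$

Fix $n$ and set

$$\tilde a:=(1-s)^{-\nu}\sum_{k\le n}(\Delta^\nu a)_ks^k,\qquad\tilde e:=\sum_{k\le n}e_ks^k.$$

Since $2\nu<1$, the function $\tilde a$ is square integrable on the circle. Its coefficients up to order $n$ are $a_0,\dots,a_n$. The function $(1-s)^{-\nu}(\tilde e-L\tilde a)$ is integrable, and by (8) its coefficients up to order $n$ are those of $\Delta^{1-\nu}p$. As $(1-s)^\nu\tilde a$ is a polynomial of degree at most $n$, Lemma 4.1 gives

$$\begin{aligned}
0&\le\operatorname{Re}\oint\big\langle(1-s)^{-\nu}(\tilde e-L\tilde a),\,(1-s)^\nu\tilde a\big\rangle\\
&=\operatorname{Re}\oint e^{-i\nu(\pi-\theta)}\langle\tilde e-L\tilde a,\tilde a\rangle
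\;\le\;\|e\|_n\|\tilde a\|_{L^2}-\eta\|\tilde a\|_{L^2}^2.
\end{aligned}$$

Thus $\eta\|a\|_n\le\eta\|\tilde a\|_{L^2}\le\|e\|_n$, which contradicts (8). Hence $a$ is square summable, and so is $w$. Lemma 2.1 completes this part.

(ii) Let $\theta=2\pi/N$. Apply Lemma 4.2 with $\zeta=-1/G(e^{-i\theta})$, and then Lemma 3.1 with $a_0=\zeta q$. ∎

The two parts test the same inequality, on an interval and on the grid $\{2\pi/N\}$ respectively. For $\alpha=1/2$ we can bound the difference.

**Corollary 1** *Let $\alpha_k\equiv1/2$, and let $t_\pm$ be given by (2).*

*(i) If $t_k\to t<t_-$, the iteration converges weakly for every $A\in\mathcal A_\phi$ with a zero. If $t_k\equiv t\in(t_+,1)$, it has a non-constant periodic orbit for some such $A$ on $\mathbb R^2$.*

*(ii) We have $1/3<t_-\le t_+<1$ and $t_+\le1.0023\,t_-$. Moreover, $t_-=t_+$ on a set of angles accumulating at both $0$ and $\pi/2$.*

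*(iii) We have $1-t_\pm\sim\phi^2/2$ as $\phi\to0$, and $t_\pm-\frac13\sim\frac13(\pi-2\phi)^{2/3}$ as $\phi\to\pi/2$.*

*Proof* Put $\xi:=\pi/2-\phi+\nu\theta$. Here $L=(1-ts)^{-1}$, so $S(\theta)$ has the sign of $\sin\xi-t\sin(\xi+\theta)$. Since $h=\sin\xi/\sin(\xi+\theta)$, item (i) follows from (7) and Theorem 4.1.

On the interval where $\xi+\theta<\pi$, concavity of the sine gives $h\ge\xi/(\xi+\theta)$. This ratio exceeds $1/3$, because $2\xi-\theta=(1-2\nu)(\pi-\theta)>0$. In particular $h>\nu/(1+\nu)$, and so

$$(\log h)''=\frac{(1+\nu)^2}{\sin^2(\xi+\theta)}-\frac{\nu^2}{\sin^2\xi}>0.$$

Also $h(0)=1$ and $h'(0)<0$, so $t_+<1$. Since $h$ tends to $+\infty$ at the right end of the interval, it has a unique minimizer $\theta_*>0$, which depends continuously on $\phi$.

At $\theta_*$ we have $\nu\cot\xi=(1+\nu)\cot(\xi+\theta_*)$, so $\xi+\theta_*<\pi/2$. With $c:=1+2\nu$, this equation becomes

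$$c\sin\theta_*=\sin(2\phi-c\theta_*),\qquad2\phi-c\theta_*>0. \tag{9}$$

Hence $c\sin\theta_*\le\min\{1,\ \pi(c-1)-c\theta_*\}$. It follows that

$$\theta_*+\sin\theta_*\le\pi(1-1/c)\le\pi(1-\sin\theta_*),$$

which forces $\theta_*<2\pi/9$.

Thus $\theta_*\in[2\pi/(N+1),2\pi/N]$ for some $N\ge9$. On this interval, $(1+\nu)\theta\le\pi/3$ and $(1+\nu)\theta\le\xi+\theta\le\pi-(1+\nu)\theta$. Therefore

$$(\log h)''\le\frac{(1+\nu)^2}{\sin^2((1+\nu)\theta)}\le\frac{4\pi^2}{27\theta^2}\le\frac{(N+1)^2}{27}.$$

One endpoint lies within $\pi/(N(N+1))$ of $\theta_*$. Taylor's formula gives $\log(t_+/t_-)\le\pi^2/(54N^2)<\log1.0023$.

As $\phi\to0$, (9) gives $\theta_*\sim\phi$. For any $\theta\sim\phi$,

$$1/h(\theta)=\cos\theta+\sin\theta\tan(\phi-\nu\theta)=1+\phi^2/2+o(\phi^2).$$

As $\phi\to\pi/2$, every limit point of $\theta_*$ solves $2\sin\theta=\sin2\theta$, so $\theta_*\to0$. Write (9) as $c\sin\theta_*=\sin(c\theta_*+\pi-2\phi)$ and subtract $\sin c\theta_*$ from both sides. This gives $\theta_*^3\sim\pi-2\phi$. For any $\theta\sim\theta_*$ we then have $\xi=(\theta+\theta^3)/2+o(\theta^3)$, whence $h(\theta)=(1+\theta^2+o(\theta^2))/3$.

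In both limits we may take $\theta$ of the form $2\pi/N$, which proves (iii). Finally, $\theta_*$ is positive and continuous in $\phi$, and it tends to $0$ at both ends. So it has the form $2\pi/N$ at angles arbitrarily close to either end, and there $t_-=t_+$. ∎

We now turn to affine $F$. The relevant condition is

$$\alpha<\frac{1+t}{1+2t},\qquad\Phi(\theta)>\phi\quad\text{for all }\theta\in(0,\pi). \tag{10}$$

**Lemma 4.3** *Under (10), there are $\gamma\ge0$, $b\in[0,1)$ and $\eta>0$ such that $Z(s):=1+\gamma(1-s)/(1-bs)$ has the following properties.*

*(a) $\operatorname{Re}(ZG)\ge\eta$ for $|s|=1$, $s\ne1$.*

*(b) $\langle Mp,Zp\rangle_n\ge0$ for every sequence $p$ and every $M$ of angle at most $\phi$.*

*(c) $\langle v,Zp\rangle_n\ge0$ whenever $g$ is closed proper convex, $0\in\partial g(0)$ and $v_k\in\partial g(p_k)$.*

*Proof* By symmetry and continuity, it suffices to consider $0<\theta<\pi$. Put $\tau=\tan(\theta/2)$, $\kappa=(1-t)/(1+t)$ and $c=(1+t)/\alpha-1-2t$. Substituting $s=(1-i\tau)/(1+i\tau)$ gives

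$$G=\frac\alpha{1+t}(c-U-iV),\qquad U:=\frac{(1-\kappa)^2}{\kappa^2+\tau^2},\qquad V:=\frac{\kappa/\tau+(2-\kappa)\tau}{\kappa^2+\tau^2}. \tag{11}$$

Condition (10) says that $c>0$ and $c>U-V\cot\phi$ for all $\tau>0$. The last function tends to $-\infty$ as $\tau\to0$ and to $0$ as $\tau\to\infty$. So its supremum $\Gamma$ satisfies $0\le\Gamma<c$.

If $t=0$, then $U=0$ and we take $Z=1$. Otherwise, put

$$\tau_0:=\sqrt{\frac\kappa{2-\kappa}},\qquad\varepsilon_0:=\frac{(1-\kappa)^2}{2\sqrt{\kappa(2-\kappa)}},\qquad\varepsilon:=\min\{\cot\phi,\varepsilon_0\}.$$

The function $(\kappa^2+\tau^2)(U-\varepsilon V)$ has its unique maximum at $\tau_0$. This maximum is nonnegative, and it is zero if $\varepsilon=\varepsilon_0$. Hence $U-\varepsilon V$ also has supremum $\Gamma$, and attains it at some $\tau_*\le\tau_0$.

Define $0<\beta_1<\beta_2$ by $\beta_1\beta_2=\tau_*^2$ and $\beta_2-\beta_1=2\varepsilon\tau_*$. Then $\beta_2\le1$, since

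$$\tau_*^2+2\varepsilon\tau_*\le\tau_0^2+2\varepsilon_0\tau_0=\frac{\kappa+(1-\kappa)^2}{2-\kappa}\le1.$$

Take $Z=\dfrac{\beta_2(\beta_1+i\tau)}{\beta_1(\beta_2+i\tau)}$. It has the required form, with $b=(1-\beta_2)/(1+\beta_2)$. Moreover $\operatorname{Re}Z\ge1$, and

$$\chi:=\frac{\operatorname{Im}Z}{\operatorname{Re}Z}=\frac{2\varepsilon\tau_*\tau}{\tau_*^2+\tau^2}\in[0,\cot\phi].$$

The product $(\tau_*^2+\tau^2)(\kappa^2+\tau^2)(\Gamma-U+\chi V)$ is a polynomial in $\tau^2$ of degree at most two, and its coefficient of $\tau^4$ is $\Gamma$. It has a double zero at $\tau_*$, because $\chi(\tau_*)=\varepsilon$ and $\chi'(\tau_*)=0$. It therefore equals $\Gamma(\tau^2-\tau_*^2)^2\ge0$. Thus

$$\operatorname{Re}(ZG)=\frac{\alpha\operatorname{Re}Z}{1+t}(c-U+\chi V)\ge\frac{\alpha(c-\Gamma)}{1+t},$$

which is (a). Since $|\arg Z|\le\pi/2-\phi$, item (b) follows from (4).

For (c), let $\bar p_{-1}=0$ and $\bar p_k=b\bar p_{k-1}+(1-b)p_k$, so that $(Zp)_k=p_k+\gamma(p_k-\bar p_{k-1})$. We have $\langle v_k,p_k\rangle\ge0$ and, by convexity,

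$$\langle v_k,p_k-\bar p_{k-1}\rangle\ge g(p_k)-g(\bar p_{k-1})\ge\frac{g(\bar p_k)-g(\bar p_{k-1})}{1-b}.$$

Now sum over $k$ and use $g(\bar p_n)\ge g(0)$. ∎

**Lemma 4.4** *Assume (10), and let $t_k$ be non-decreasing with limit $t$. For any sequence $\{x_k\}_{k\ge-1}$ in a real Hilbert space, define $y_k$ as in (1), $a_k:=(y_k-x_{k+1})/(2\alpha)$ and $p_k:=y_k-a_k$. If $\langle a,Zp\rangle_n\ge0$ for all $n$, then $\sum\|x_{k+1}-x_k\|^2<+\infty$.*

*Proof* Put $w_k=x_{k+1}-x_k$, and suppose that $D_n:=\|w\|_n\to+\infty$. Let $\tilde y_0=x_0$ and $\tilde y_k=x_k+tw_{k-1}$ for $k\ge1$. Define $\tilde a,\tilde p$ from $\tilde y$ as $a,p$ are defined from $y$. Then

$$2\alpha\tilde a=-(1-ts)w,\qquad\tilde p=\frac{x_0}{1-s}-G\tilde a.$$

In particular, $\|\tilde a\|_n$ lies between two positive multiples of $D_n$.

Write $ZG=\frac\alpha{1-t}\frac{1+s}{1-s}+H$. Then $H$ is analytic near the closed unit disc, and $\operatorname{Re}H\ge\eta$ on the circle by Lemma 4.3(a). With $\sigma_n:=\sum_{k\le n}\tilde a_k$, (4) gives

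$$\begin{aligned}\langle\tilde a,Z\tilde p\rangle_n&\le\langle\sigma_n,x_0\rangle+\gamma\sum_{k\le n}b^k\langle\tilde a_k,x_0\rangle-\frac\alpha{1-t}\|\sigma_n\|^2-\eta\|\tilde a\|_n^2\\&\le O(D_n)-\eta\|\tilde a\|_n^2.\end{aligned}$$

Let $e:=\tilde y-y$. Then $e_k=(t-t_k)w_{k-1}$ for $k\ge1$, so $\|e\|_n=o(D_n)$. Moreover,

$$2\langle e_k,x_k\rangle\ge(t-t_k)\big(\|x_k\|^2-\|x_{k-1}\|^2\big).$$

As $t-t_k$ is non-increasing, summation by parts shows that $\langle e,x\rangle_n$ is bounded below. Also $Zp-x=Z(p-x)+\gamma(1-bs)^{-1}\Delta x$, so $\|Zp-x\|_n=O(D_n)$. Altogether,

$$\begin{aligned}0\le\langle a,Zp\rangle_n&=\langle\tilde a,Z\tilde p\rangle_n-\Big(1-\frac1{2\alpha}\Big)\langle\tilde a,Ze\rangle_n-\frac1{2\alpha}\langle e,Zp\rangle_n\\&\le o(D_n^2)-\eta\|\tilde a\|_n^2,\end{aligned}$$

which is impossible. ∎

**Theorem 4.2** *Let $\alpha_k\equiv\alpha$.*

*(i) Assume (10), and let $t_k$ be non-decreasing with limit $t$. Let $A=F+\partial g\in\mathcal A_\phi$ have a zero, with $F$ affine. Then, for all starting points, $\{x_k\}$ converges weakly to a zero of $A$.*

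*(ii) If (10) fails and $t_k\equiv t$, then some such $A$ on $\mathbb R^2$ has a non-convergent orbit.*

*(iii) For $\alpha=1/2$, condition (10) is equivalent to (3).*

*Proof* (i) Translate a zero to the origin and absorb the constant term of $F$ into $g$. Then $F=M$ is linear and $0\in\partial g(0)$. Lemma 4.3(b) and (c) give $\langle a,Zp\rangle_n\ge0$, so Lemmas 4.4 and 2.1 apply.

(ii) We use Lemma 3.1. If $\Phi(\theta)\le\phi$ for some $\theta$, let $A$ be multiplication by $-1/G(e^{-i\theta})$. If $G(-1)<0$, do the same with $\theta=\pi$. If $G(-1)=0$, take $\theta=\pi$, $F=0$ and $g$ the indicator function of $\{0\}$.

(iii) Here $c=1$ in (11), and (10) becomes

$$\frac{\tau(1-2\kappa-\tau^2)}{\kappa+(2-\kappa)\tau^2}<\cot\phi\qquad\text{for all }\tau>0.$$

This holds if $t\le1/3$. If $t>1/3$, the left side is largest at $\tau^2=\kappa(1-2\kappa)/(2-\kappa)$, where its square is $(1-2\kappa)^3/(\kappa(2-\kappa)^3)$. In both cases, (10) is equivalent to

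$$\tan^2\phi\,(1+t)(3t-1)^3<(1-t)(3t+1)^3, \tag{12}$$

which expands to (3). ∎

**Remark 4.1** Condition (12) defines an interval $[0,t_{\rm aff})$, and $1-t_{\rm aff}\sim\phi^2/4$ as $\phi\to0$. By Corollary 1, nonlinearity asymptotically doubles this distance to $1$.

In fact the affine bound fails for nonlinear $F$ at every angle. For $\alpha=1/2$ and $t=t_{\rm aff}$, the smooth function $\Phi$ has the interior minimum value $\phi$. So, for large $N$ and a suitable $j$,

$$\Phi(2\pi j/N)=\phi+O(N^{-2})<\phi+(\pi-2\phi)/N.$$

The strict inequality persists for slightly smaller $t$. Lemma 4.2 and Lemma 3.1, with $\theta=2\pi j/N$, then give a periodic orbit.

**Remark 4.2** If we formally set $\phi=\pi/2$, then by (11) the conditions on $\Phi$ in (6) and (10) both become $U<c$. Apart from the boundary case, this is the condition of Proposition 1. Table 1 shows how quickly the bound rises from $1/3$ as the angle decreases.

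Table 1: Values of the formulas for $\alpha=1/2$, rounded to three decimals

| $\phi$ | 30° | 45° | 60° | 75° | 85° | 89° |
|---|---|---|---|---|---|---|
| $t_+$ | 0.899 | 0.800 | 0.683 | 0.546 | 0.433 | 0.367 |
| minimizing $N$ in (2) | 16 | 12 | 11 | 11 | 13 | 20 |
| $t_{\rm aff}$ | 0.932 | 0.847 | 0.730 | 0.577 | 0.445 | 0.370 |

## 5 Implications

Consider now the inclusion $0\in A(x)+B(x)$. The inertial Peaceman/Douglas-Rachford splitting of [9] is (1) with $T=(2J_{\lambda B}-I)(2J_{\lambda A}-I)$. For affine $A$ with a symmetric linear part $M$ and $\lambda\|M\|<1$, Patrinos, Stella and Bemporad [16] justified momentum through a change of metric. A change of metric also works without symmetry.

**Theorem 5.1** *Let $A$ be continuous and affine with linear part $M$. Let $B=\partial g$ with $g$ closed proper convex, and let $A+B$ have a zero. Assume that $\lambda\|M\|<1$ and that $M-\lambda M^*M$ has angle at most $\phi$. Let $\alpha_k\equiv\alpha$, let $t_k$ be non-decreasing with limit $t$, and assume (10). Then $\{x_k\}$ converges weakly to a fixed point $z$ of $T$, and $J_{\lambda A}(x_k)$ converges weakly to the solution $J_{\lambda A}(z)$.*

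*Proof* By scaling we take $\lambda=1$. For a solution $x^*$, replace $A$ by $M$ and $g$ by $g(x^*+\cdot)+\langle A(x^*),\cdot\rangle$. This only translates the iterates, and now $0\in\partial g(0)$.

Define $a_k,p_k$ as in Lemma 4.4, so that $a_k=(y_k-T(y_k))/2$. Let a prime denote application of $(I+M)^{-1}$. Then $(2J_A-I)y_k=(I-M)(p_k'+a_k')$. Write this point as $r_k+v_k$ with $v_k\in\partial g(r_k)$. Since $a_k=y_k'-r_k$, we get

$$r=p'-Ma',\qquad v=a'-Mp'.$$

With $M_0:=M-M^*M$, expanding the right side below verifies that

$$\begin{aligned}\langle(I-M^*M)a',Zp'\rangle_n={}&\langle v,Zr\rangle_n+\langle M_0p',Zp'\rangle_n+\langle M_0^*a',Za'\rangle_n\\&+\langle M^*M(p'-a'),Z(p'-a')\rangle_n.\end{aligned}$$

All four terms are nonnegative by Lemma 4.3. Apply Lemma 4.4 to $\{x_k'\}$ in the equivalent inner product $\langle(I-M^*M)\,\cdot,\cdot\rangle$. It shows that the steps are square summable, so Lemma 2.1 gives weak convergence. Finally, $J_A$ is weakly continuous, being continuous and affine, and it maps fixed points of $T$ to solutions. ∎

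Take the traffic matrix of [8], reproduced in [9, Sect. 6], and $\lambda=0.03$. Then $\|M\|^2\le750$, so $\lambda\|M\|<1$. After a permutation of the coordinates, $M-\lambda M^*M$ is block diagonal with blocks

$$\begin{pmatrix}6.88&2.3\\-0.7&7.25\end{pmatrix},\qquad\begin{pmatrix}8.22&2\\-2&5.5\end{pmatrix},\qquad(8).$$

For a $2\times2$ block with positive definite symmetric part $\Sigma$ and skew entry $d$, the least admissible value of $\tan\phi$ is $|d|/\sqrt{\det\Sigma}$. Both values are below $0.3$, and (12) holds for $\tan\phi=0.3$ and $t=0.97$. So, with this scaling factor, the inertial Douglas-Rachford splitting converges for all non-decreasing factors $t_k\le0.97$, on every nonempty closed convex constraint set.

## 6 Conclusions

We have described how the inertial bound moves from $1$ to $1/3$ as the asymmetry grows. For affine operators plus sub-differentials, the region of constant parameters is exactly (10). For nonlinear operators, the angle $\phi$ is replaced at frequency $\theta$ by $\phi+(\pi-2\phi)\theta/(2\pi)$, and this correction cannot be reduced at any $\theta=2\pi/N$.

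Two points remain open. We have not decided the factors in the window $[t_-,t_+]$, nor the corresponding parameters for other coefficients. Theorem 5.1 is only a sufficient condition, and it needs an affine $A$ and a restricted scaling factor.

## A Proofs of Lemmas 4.1 and 4.2

Both proofs use one family of surfaces spanning a polygon. For $0<\mu<1$, let $K_\mu$ be the modified Bessel function of the second kind. We use the following facts [15, Chap. 10]. The value $K_\mu(r)$ is positive and strictly increasing in $\mu$. The product $r^\mu K_\mu(r)$ has a positive limit as $r\to0$, and $K_\mu(r)\sim\sqrt{\pi/(2r)}\,e^{-r}$ as $r\to\infty$. Finally, $rK_\mu'=-rK_{1-\mu}-\mu K_\mu$.

For $r>0$ and $\vartheta\in\mathbb R$, put

$$P=K_{1-\mu}(r)e^{i\mu\vartheta},\quad Q=K_\mu(r)e^{i(\mu-1)\vartheta},\quad E=e^{r\cos\vartheta},\quad W_\mu(r,\vartheta)=\frac1{2\pi i}\int_0^rE(P-Q)\,dr.$$

By the recurrence, both $\partial_\vartheta[E(P-Q)]$ and $\partial_r[irE(P+Q)]$ equal

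$$E\big[i\mu P+i(1-\mu)Q-r\sin\vartheta\,(P-Q)\big].$$

Hence $\partial_\vartheta W_\mu=rE(P+Q)/(2\pi)$. Both $W_\mu$ and $\partial_\vartheta W_\mu$ tend to $0$ uniformly as $r\to0$.

For $v=v_1+iv_2$, write $\partial_v:=v_1\partial_r+v_2r^{-1}\partial_\vartheta$. For real $\delta$, let $W_\mu^\delta(r,\vartheta):=e^{i(2\mu-1)\delta}W_\mu(r,\vartheta-2\delta)$. Substitution gives

$$\partial_vW_\mu=\frac E{2\pi i}(Pv-Q\bar v),\qquad\partial_vW_\mu^\delta=m_\delta\,\partial_{e^{-i\delta}v}W_\mu, \tag{13}$$

where $m_\delta:=e^{r\cos(\vartheta-2\delta)-r\cos\vartheta}$ is positive and independent of $\mu$.

As $r\to\infty$, uniformly in $\vartheta$,

$$\partial_\vartheta W_\mu=\sqrt{\frac r{2\pi}}\,e^{-r(1-\cos\vartheta)}\Big(\frac{e^{i\mu\vartheta}+e^{i(\mu-1)\vartheta}}2+o(1)\Big). \tag{14}$$

The factor before the bracket is a positive approximate identity, with limiting mass one at each point $2\pi k$. Since $W_\mu(r,\vartheta+2\pi)=e^{2\pi i\mu}W_\mu(r,\vartheta)$, the integral of (14) over $[\vartheta-2\pi,\vartheta]$ is $(1-e^{-2\pi i\mu})W_\mu(r,\vartheta)$. Thus $W_\mu$ is bounded, and

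$$W_\mu(r,\vartheta)\to\frac{e^{2\pi i\mu k}}{1-e^{-2\pi i\mu}}\quad\text{locally uniformly for }\vartheta\in(2\pi k,2\pi k+2\pi). \tag{15}$$

*Proof of Lemma 4.1*

**Step 1: periodic sequences.** Let $F$ be as in Definition 2, and let $(p_k)_{k\in\mathbb Z}$ be $N$-periodic. For $\rho>0$, $\Delta^\rho$ acts on periodic sequences by convolution with the summable coefficients of $(1-s)^\rho$. We claim that

$$\sum_{k=0}^{N-1}\big\langle(\Delta^\nu F(p))_k,(\Delta^{1-\nu}p)_k\big\rangle\ge0. \tag{16}$$

Let $\omega=e^{2\pi i/N}$, write $p_k=\sum_{j=0}^{N-1}c_j\omega^{jk}$, and put $d_j=(1-\omega^{-j})c_j$. On the circle, $(1-\bar s)^\nu(1-s)^{-\nu}=e^{-i\nu(\pi-\theta)}$. So the sum in (16) equals $\sum_k\langle F(p_k),q_k\rangle$, where

$$q_k:=\sum_{j=1}^{N-1}d_je^{i(2j/N-1)\phi}\omega^{jk}.$$

Define

$$X=c_0+\sum_{j=1}^{N-1}d_jW_{j/N},\qquad Y=\sum_{j=1}^{N-1}d_jW^\phi_{j/N},\qquad\mathcal E(r)=\int_0^{2\pi N}\langle F(X),\partial_\vartheta Y\rangle\,d\vartheta.$$

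Since $\overline{W_\mu}=W_{1-\mu}$ and $\overline{d_j}=d_{N-j}$, the maps $X$ and $Y$ take values in a finite-dimensional subspace of the real space $\mathcal H$. They are $2\pi N$-periodic in $\vartheta$.

Put $u=\partial_rX$ and $v=r^{-1}\partial_\vartheta X$. By (13),

$$\partial_rY=m_\phi(u\cos\phi-v\sin\phi),\qquad r^{-1}\partial_\vartheta Y=m_\phi(u\sin\phi+v\cos\phi).$$

Differentiate $\mathcal E$ and integrate by parts in $\vartheta$. With $M=F'(X)$, Definition 1 gives

$$\mathcal E'(r)=\int_0^{2\pi N}rm_\phi\Big[\sin\phi\,\big(\langle Mu,u\rangle+\langle Mv,v\rangle\big)+\cos\phi\,\big(\langle Mu,v\rangle-\langle Mv,u\rangle\big)\Big]d\vartheta\ge0.$$

Also $\mathcal E(0+)=0$. As $r\to\infty$, (14) shows that $\partial_\vartheta Y\,d\vartheta$ has bounded total variation and concentrates at the points $2\pi k+2\phi$, with masses $q_k$. Near these points $X\to p_k$ uniformly, by (15). Hence $\mathcal E(r)\to\sum_k\langle F(p_k),q_k\rangle$, and (16) follows.

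**Step 2: finite sums.** Assume in addition that $F(0)=0$. Given $p_0,\dots,p_n$, let $u_k=(\Delta^{1-\nu}p)_k$ for $0\le k\le n$, let $u_k=0$ for $k>n$, and put $\hat u(s)=\sum u_ks^k$. For $N>n$, define the $N$-periodic sequence

$$p_k^N:=\frac1N\sum_{s^N=1,\ s\ne1}(1-s)^{\nu-1}\hat u(s)s^{-k}.$$

These are Riemann sums of a function whose only singularity is bounded by a multiple of $|1-s|^{\nu-1}$. So they are uniformly bounded in the span of $p_0,\dots,p_n$. As $N\to\infty$, they tend to the Fourier coefficients of $(1-s)^{\nu-1}\hat u$, which are $0$ for $k<0$ and $p_k$ for $0\le k\le n$.

For $0\le k<N$ we have $(\Delta^{1-\nu}p^N)_k=u_k-\hat u(1)/N$. The sequence $\Delta^\nu F(p^N)$ sums to zero over a period, so (16) becomes

$$\sum_{k=0}^n\big\langle(\Delta^\nu F(p^N))_k,u_k\big\rangle\ge0.$$

Dominated convergence now gives $\langle\Delta^\nu F(p),\Delta^{1-\nu}p\rangle_n\ge0$.

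**Step 3: sub-differentials.** After moving a constant from $F$ into $\partial g$, we may assume $F(0)=0$ and $0\in\partial g(0)$. The inequality is linear in $a$, so it remains to prove it for $v_k\in\partial g(p_k)$.

Restrict $g$ to the span of the vectors $p_k,v_k$, $k\le n$. Its Moreau envelope with parameter $\varepsilon$ has gradient $v_k$ at $p_k+\varepsilon v_k$, and gradient $0$ at $0$. Mollification approximates this gradient uniformly by gradients of smooth convex functions. Step 2 applies to these gradients after we subtract their values at $0$. In the limit, $\langle\Delta^\nu v,\Delta^{1-\nu}(p+\varepsilon v)\rangle_n\ge0$. Let $\varepsilon\to0$. ∎

*Proof of Lemma 4.2* Let $\mu=1/N$ and $\delta=\pi/2+\phi$. Regard $X:=W_\mu$ and $Y:=iW_\mu^\delta$ as maps of the plane in the variable $u=r^\mu e^{i\mu\vartheta}$, with $X(0)=Y(0)=0$. Both commute with multiplication by $\omega$. By (13),

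$$\frac{\partial X}{\partial u}=\frac{NE}{2\pi i}\,r^{1-\mu}K_{1-\mu}(r),\qquad\Big|\frac{\partial X}{\partial\bar u}\Big|=\frac{NE}{2\pi}\,r^{1-\mu}K_\mu(r).$$

Since $\mu<1/2$, the map $X$ is of class $C^1$ with positive Jacobian everywhere, including the origin. The map $Y$ is of class $C^1$ as well.

Let $\Omega$ be the open regular polygon with vertices $\omega^k/(1-\omega^{-1})$. By (14) and (15), the curve $X(r,\cdot)$ follows the sides of $\Omega$ in order, within a distance that tends to zero as $r\to\infty$. Its winding number is therefore eventually one about each point of $\Omega$, and zero about each exterior point. As the Jacobian is positive, the winding number counts preimages. Since $X$ is also an open map, it is a $C^1$ diffeomorphism of the plane onto $\Omega$.

Put $F_0:=Y\circ X^{-1}$ on $\Omega$, and let $D$ be the real-linear map $v\mapsto\partial_vX$. By (13), $F_0'D=m_\delta\,iDe^{-i\delta}$, where complex numbers act by multiplication. Since $D^{\mathsf T}iD=(\det D)\,i$, we obtain

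$$D^{\mathsf T}F_0'D=m_\delta(\det D)\,e^{-i\phi}.$$

So $F_0'$ has angle at most $\phi$ away from the origin, and also at the origin by continuity.

By (15), as $r\to\infty$,

$$\frac{Y(r,\pi)}{X(r,\pi)}\to ie^{i(2\mu-1)\delta}\omega^{-1}=e^{-i(\phi+(\pi-2\phi)/N)}.$$

For large $r$, the point $q=X(r,\pi)$ thus satisfies $F_0(\omega^kq)=\zeta_0\omega^kq$, with $-\arg\zeta<-\arg\zeta_0<\pi$. Then $\zeta$ is a nonnegative combination of $\zeta_0$ and $1$. The same combination $F_1$ of $F_0$ and the identity has the required values.

It remains to extend $F_1$ to the plane. Choose finitely many closed discs, with centres $z_j$ and radii $r_j$, that contain all the points $\omega^kq$ and whose intersection $K$ lies in $\Omega$. One large disc for each side suffices. The function

$$\Psi(x):=\sum_j\big(|x-z_j|^2-r_j^2\big)_+^3$$

is convex and of class $C^2$. Its gradient vanishes on $K$, and its Hessian is positive definite outside $K$.

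Let $\chi$ be smooth, compactly supported in $\Omega$, and equal to one on an open set $O\supset K$. Put $F:=\chi F_1+C\nabla\Psi$. On $O$ and outside the support of $\chi$, the derivative $F'$ has angle at most $\phi$ for every $C>0$. On the remaining compact set, $\nabla^2\Psi$ is uniformly positive definite, so the same holds there for large $C$. Finally, $F=F_1$ on $K$, which contains $0$ and the points $\omega^kq$. ∎
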